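# Vertex Covers Govern the Extension Complexity of Every Graph Orbitope

Claude

*Autonomous unpublished manuscript*

**Abstract.** The orbitope of a graph on $n$ vertices is the convex hull of the adjacency matrices of all its relabelings. Optimizing over it finds the best copy of the graph in a weighted network, and the Schur-Horn relaxation replaces it by a tractable outer approximation. We ask for which graphs no approximation is needed. Let $\tau$ be the least number of vertices whose deletion leaves an empty or a complete graph. We prove that every exact semidefinite description of the orbitope has size at least $c\exp(\tau^c)$, where $c>0$ is a small absolute constant, while a linear description of size $n^{\tau+3}$ always exists. Descriptions of quasi-polynomial size therefore exist precisely when $\tau$ is polylogarithmic in $n$. For sparse graphs, the proof uses graph invariants to expose faces to which the known bounds for cut and matching polytopes apply. For all other graphs, it uses random valid inequalities.

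## 1 Introduction

Many optimization problems ask for the best copy of a fixed pattern in a weighted network. If the pattern is a simple graph $\Gamma$ on $n$ vertices, padded with isolated vertices when necessary, the task is to maximize a linear functional over the *graph orbitope*
$$\mathcal P(\Gamma)=\operatorname{conv}\{\Pi A_\Gamma\Pi^T \mid \Pi \text{ is an } n\times n \text{ permutation matrix}\}.$$
A perfect matching gives the perfect matching polytope, a cycle gives the traveling salesman polytope, and a balanced complete bipartite graph gives the bisection polytope.

These sets underlie the convex graph invariants of Chandrasekaran, Parrilo and Willsky [6]. Candogan and Chandrasekaran [5] note that they are intractable in general unless P = NP. They substitute the Schur-Horn orbitope, which works well for planted graphs with few eigenvalues. They close by asking which convex relaxations suit other structured families, such as graphs of low treewidth. The best possible relaxation is $\mathcal P(\Gamma)$ itself, so a first question is which graphs allow it to be described compactly.

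Earlier answers concern particular graphs. Following Yannakakis [22], Fiorini et al. [11] ruled out small linear descriptions for the cycle, and Rothvoss [21] did so for the perfect matching. Semidefinite descriptions were ruled out for the cut and traveling salesman polytopes by Lee, Raghavendra and Steurer [18], and recently for the matching polytope [20]. Further exponential semidefinite bounds appear in [15, 23]. In the other direction, padded matchings and cycles with $\log n$ edges have descriptions of polynomial size [14]. We know of no earlier superpolynomial bound that applies to arbitrary graphs, or even to all nontrivial strongly regular graphs.

### 1.1 Our Contributions

For a polytope $P$, let $\operatorname{xc}(P)$ be the least number of inequalities describing a polyhedron that projects onto $P$. Let $\operatorname{sxc}(P)$ be the least $r$ such that $P$ is an affine image of an affine slice of the $r\times r$ positive semidefinite cone. We take both to be $1$ for a point. Then $\operatorname{sxc}\le \operatorname{xc}$, and neither increases on passing to a face or an affine image.

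Let $\tau(\Gamma)$ be the smaller of the vertex cover numbers of $\Gamma$ and its complement. Our main result, Theorem 1, states that for an absolute constant $c>0$ and every graph $\Gamma$,
$$c\exp\big(\tau(\Gamma)^c\big)\ \le\ \operatorname{sxc}(\mathcal P(\Gamma))\ \le\ \operatorname{xc}(\mathcal P(\Gamma))\ \le\ n^{\tau(\Gamma)+3}.$$
The upper bound is elementary. The lower bound needs no complexity assumption and no symmetry of the description. It shows that neither few eigenvalues nor low treewidth helps unless the graph is nearly empty or nearly complete. For example, every regular graph other than the empty and complete graphs requires size $\exp(n^{\Omega(1)})$.

The theorem concerns exact descriptions, and our constant $c$ is very small. For the classical polytopes the bounds cited above are much stronger, and we use two of them as base cases.

### 1.2 Paper Outline

Section 2 treats graphs with no subgraph of large minimum degree by constructing faces of the orbitope. Section 3 treats the remaining graphs by a probabilistic argument. Section 4 proves the main theorem and its specializations, and Section 5 lists open questions.

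**Notation.** A *copy* is a relabeling of $\Gamma$, identified with its adjacency matrix. A set of copies is called a *face* if it is the vertex set of a face of $\mathcal P(\Gamma)$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms, $\circ$ is the entrywise product, and $J$ is the all-ones matrix. The letters $c,C$ denote positive absolute constants. Throughout, $L$ is an integer larger than a suitable absolute constant, and
$$q=L^{14},\qquad m=L^{30},\qquad s_0=L^{20000},\qquad \delta=L^{20010},\qquad K=\delta^3 .$$
A graph is *hard* if $\operatorname{sxc}(\mathcal P(\Gamma))\ge e^L$.

## 2 Geometric Properties of Orbitopes of Sparse Graphs

We use two known results.

* The cut polytope on $q$ vertices has $\operatorname{sxc}\ge 2^{\Omega(q^{1/13})}$ [18, Corollary 1.2]. It is affinely isomorphic to the face with unit diagonal of $\mathcal C_q=\operatorname{conv}\{xy^T\mid x,y\in\{\pm1\}^q\}$.
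* The perfect matching polytope $\mathcal M_m$ of the complete graph on $2m$ vertices has $\operatorname{sxc}\ge2^{\Omega(m)}$ [20].

Hence $\Gamma$ is hard if a face of its orbitope projects onto $\mathcal C_q$ or $\mathcal M_m$.

### 2.1 Faces from Graph Invariants

Each construction starts from a set $\mathcal H$ of intended copies. Fixing entries to $0$ or $1$ gives a face containing $\mathcal H$, but that face may also contain unintended copies. We remove them using invariants, which need not be linear.

**Lemma 1.** *Let $\mathcal F\supseteq\mathcal H$ be a face, and let $\phi_i$ be finitely many functions whose sum is constant on $\mathcal F$. Suppose that $\ell_i$ are affine, that $\phi_i\le\ell_i$ on $\mathcal F$, and that equality holds on $\mathcal H$. Then the members of $\mathcal F$ with $\phi_i=\ell_i$ for all $i$ form a face containing $\mathcal H$.*

*Proof.* On $\mathcal F$, the function $\sum_i(\ell_i-\phi_i)$ is affine and nonnegative. ∎

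We record three facts about degrees.

**(D1)** If each vertex has constant degree on $\mathcal H$, we may pass to a face on which it has that degree. To see this, bound each term of $-\sum_v\deg(v)^2$ by its tangent.

**(D2)** If $\epsilon_v=\operatorname{sign}(\deg v-\gamma)$ is constant on $\mathcal H$ for each $v$, we may pass to a face on which $\deg v=\gamma$ whenever $\epsilon_v=0$. Here we use $-|\deg v-\gamma|\le-\epsilon_v(\deg v-\gamma)$.

**(D3)** If the subgraph induced on $\{\deg>h\}$ or on $\{\deg\le h\}$ is hard, then so is $\Gamma$. Indeed, maximize the total degree of a fixed set of $|\{\deg>h\}|$ labels. The resulting face projects onto both orbitopes.

### 2.2 Exchanging Vertices of Two Classes

Suppose a rule that commutes with relabeling assigns disjoint vertex sets $\mathcal A,\mathcal B$ to every copy. Call $Y\subseteq\mathcal A\cup\mathcal B$ *free* if there is a face with the following properties:

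* it contains all copies obtained from $\Gamma$ by permuting $Y$;
* in each member, the entries between vertices outside $Y$ are as in $\Gamma$, and so is the membership of those vertices in $\mathcal A$ and in $\mathcal B$.

We call the labels in $Y$ *positions* and the other vertices *pinned*.

**Lemma 2.** *Let $a_ib_i$, $1\le i\le m$, be disjoint edges with $a_i\in\mathcal A$ and $b_i\in\mathcal B$. Suppose that no endpoint has a neighbor in its own class, that each $b_i$ has exactly $\beta$ neighbors in $\mathcal A$, and that every set of endpoints is free. Then $\Gamma$ is hard in either of the following cases:*

1. *$\beta=1$, and each $a_i$ has exactly one neighbor in $\mathcal B$;*
2. *each $a_i$ has another neighbor $b_i'\in\mathcal B$, and the paths $b_ia_ib_i'$ are disjoint with no edges between them.*

*Proof.* The size of each class, and the number of edges inside it, are invariants. So on the face of a free set $Y$, each class contains as many positions as in $\Gamma$, and no position has a neighbor in its own class. In particular the set $\mathcal A\cup\mathcal B$ is constant. We discard all other vertices and compute degrees within $\mathcal A\cup\mathcal B$.

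In case 1, let $Y$ consist of all endpoints and apply (D1). Then $Y$ induces a perfect matching in every member, and every perfect matching occurs.

In case 2, assign three paths to each pair $(u,v)\in[q]^2$. From the first take both endpoints $a_{uv},b_{uv}$ of its given edge. From the second take only the endpoint $\hat b_{uv}\in\mathcal B$, and from the third only the endpoint $\hat a_{uv}\in\mathcal A$. These vertices form $Y$. Let $\sigma$ be the product of the $2q$ cycles
$$(a_{u1}\ \hat b_{u1}\ \cdots\ a_{uq}\ \hat b_{uq}),\qquad (b_{1v}\ \hat a_{1v}\ \cdots\ b_{qv}\ \hat a_{qv}).$$
The *domain* of $y\in Y$ is $D(y)=\{y,\sigma y\}$. The domains of $Y\cap\mathcal A$ partition $Y$, as do those of $Y\cap\mathcal B$. Let $\mathcal H$ consist of the copies obtained by applying any subset of the cycles. Set to zero all entries that vanish on $\mathcal H$.

First apply Lemma 1 to $-\sum_{v\in\mathcal B}(\deg v-\beta)^2$, using tangents for pinned vertices and the bound $0$ for positions. Now pinned $\mathcal B$-vertices have their original degrees, and $\mathcal B$-positions have degree $\beta$. Each $a\in Y\cap\mathcal A$ has a pinned neighbor $b'$ with no other neighbor in $Y$. So $D(a)$ contains an $\mathcal A$-position, and by counting it contains exactly one. The indicator that $p\in D(a)$ is that position is the entry $\chi=X_{pb'}$.

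Next apply Lemma 1 to $-\sum_{v\in\mathcal A}\deg(v)^2$. Use tangents for pinned vertices. If $a$ has degree $d$ in $\Gamma$, bound the term of $p\in D(a)$ by
$$-\chi\deg(p)^2\le \chi\,(d^2-2d\deg p)=\chi d^2-2d\big(\deg p-\beta(1-\chi)\big),$$
which is affine. Now pinned $\mathcal A$-vertices have their original degrees, and the $\mathcal A$-position of $D(a)$ has the degree of $a$.

To reach its degree, a pinned $\mathcal B$-vertex must be adjacent to the $\mathcal A$-position of $D(a)$ for each of its original neighbors $a\in Y$. Consequently the $\mathcal A$-position of $D(\hat a_{uv})$ has no neighbor in $Y$. The $\mathcal A$-position of $D(a_{uv})$ has exactly one, which must be a $\mathcal B$-position of $D(b_{uv})$. The domain $D(\hat b_{uv})$ also contains a $\mathcal B$-position, because the pinned center of its path keeps its degree.

By counting, every domain contains one position of each class. So the classes alternate along each cycle. The two ways of doing so define signs $x_u$ and $y_v$. The block $D(a_{uv})\times D(b_{uv})$ contains exactly one edge, and the alternating sum of its four entries is $x_uy_v$. All signs occur in $\mathcal H$, so the face projects onto $\mathcal C_q$. ∎

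### 2.3 Graphs with Many Triangles

A *triple system* has three classes of elements and a family of triples, each containing one element from every class. A *perfect matching* is a subfamily covering every element exactly once.

**Lemma 3.** *There is a triple system with at most $m$ elements whose perfect matching polytope projects onto $\mathcal C_q$. Every triple lies in some perfect matching, and the incidence graph has girth at least $8$.*

*Proof.* Start with three copies of $\mathbb Z_q^2$ and the triples
$$\big((u,v),\,(u,v+\xi),\,(u+\eta,v)\big),\qquad \xi,\eta\in\{0,1\}.$$
The perfect matchings are exactly the choices in which $\xi$ depends only on $u$ and $\eta$ only on $v$. Recording $(-1)^{\xi+\eta}$ at each $(u,v)$ is a linear map onto $\mathcal C_q$.

For each element $e$ of each of these triples $\omega$, take a new $K_{3,3}$ whose edges are properly colored by the three classes. Regard its vertices as triples and its edges as elements. Cut an edge of the class of $e$ into two halves. Identify one half with $e$, and let the other replace $e$ in $\omega$.

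A perfect matching must select exactly one side of this $K_{3,3}$, and that side covers $e$ exactly when $\omega$ is selected. So the perfect matchings of the two systems correspond, and every triple is still used. Every cycle of the new incidence graph passes through at least four triples. ∎

Call edges *far apart* if their pairwise distances are at least $10$. When the maximum degree is at most $K$, any $K^{20}$ edges include $m$ that are far apart.

**Proposition 4.** *If $\Gamma$ has maximum degree at most $K$, and at least $K^{50}$ of its edges lie in triangles, then $\Gamma$ is hard.*

*Proof.* The *link* of $v$ is the subgraph induced on its neighbors. Let $k(v)$ be its number of components. For a triangle $xab$, form a *left star* with center $a$ by choosing one leaf from each component of the link of $a$ other than the one containing $x$ and $b$. Form a *right star* at $b$ in the same way. These are disjoint induced stars, and $x$ is adjacent only to their centers.

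Give each vertex $v$ of the two stars the profile
$$\big(\operatorname{sign}(\deg v-\deg x),\ \mathbf 1[k(v)>k(a)],\ \mathbf 1[k(v)>k(b)]\big).$$
Record $\deg x$, $k(a)$, $k(b)$, the profiles of the centers, and the number of leaves of each profile in each star. There are at most $K^{30}$ possible records. So we can choose triangles $x_ia_ib_i$ on far apart edges, one for each element in a class of the system of Lemma 3, all with the same record. Write $\gamma=\deg x_i$, $k_1=k(a_i)$ and $k_2=k(b_i)$. Order the leaves so that corresponding leaves have equal profiles.

*The intended copies.* Identify the three classes of elements with the triangles, the left stars and the right stars. Attach to each star its own vertices. Attach to triangle $i$ the vertices outside the stars that have a neighbor in one of its two stars. Call an edge of $\Gamma$ *fixed* if it lies inside a star or avoids all stars.

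A triple $\omega=(i,l,r)$ tells us to move the two stars of triangle $i$ onto the labels of the stars $l$ and $r$. Let $E_\omega$ be the image of their non-fixed incident edges. Each perfect matching yields a copy consisting of the fixed edges and the selected sets $E_\omega$. These copies form $\mathcal H$. Let $\widehat\Gamma$ be their union. Pass to the face of copies that contain the fixed edges and lie in $\widehat\Gamma$.

An edge of $E_\omega$ joins vertices attached to two different elements of $\omega$. A fixed edge never joins vertices attached to different elements. By the girth condition, the sets $E_\omega$ are disjoint, and:

$(*)$ A triangle of $\widehat\Gamma$ that has a non-fixed edge has at least two, all in the same $E_\omega$.

*Each triangle is placed once.* The number of triangles is invariant. The indicator of a triangle as in $(*)$ is at most the average of its non-fixed entries, with equality on $\mathcal H$. By Lemma 1 we may assume that those entries are equal. Let $z_\omega$ be the common value for the triangle formed by $x_i$ and the centers of $l$ and $r$. The profiles allow us to apply (D2) at $\gamma$. Since $\deg x_i=\gamma-2+2\sum_{\omega\ni i}z_\omega$, we obtain $\sum_{\omega\ni i}z_\omega=1$.

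*Each star is used at most once.* Fix a label $v$, and call its neighbors along fixed edges *fixed neighbors*. All members of $\mathcal H$ partition the fixed neighbors into link components in the same way. This is clear when $v$ is outside the stars. A center has its leaves in distinct components, and a leaf has only one fixed neighbor. Let $k_0(v)$ be the number of parts.

By $(*)$, a path in the link of $v$ in $\widehat\Gamma$ breaks at the fixed neighbors into segments that each involve at most one $E_\omega$. Each segment occurs in some member of $\mathcal H$. So this link has exactly $k_0(v)$ components containing fixed neighbors, and each other component belongs to a single $\omega$. Choose a vertex $w$ in each other component. Then
$$k(v)\ge k_0(v)+\textstyle\sum_w X_{vw}$$
on the face, with equality on $\mathcal H$.

Apply Lemma 1 to $-\sum_v\max(k(v)-k_1,0)$. Use the displayed bound where $k(v)>k_1$ on $\mathcal H$, and the bound $0$ elsewhere. The profiles make this choice consistent. On the new face, every left center $v$ has $k(v)\le k_1$. Its leaves supply $k_1-1$ components, and each triple at that star with $z_\omega=1$ supplies another. So there is at most one such triple. Repeat the argument with $k_2$ for the right stars.

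Thus $z$ is a perfect matching, and Lemma 3 completes the proof. ∎

### 2.4 Graphs of Bounded Degree and Degenerate Graphs

**Proposition 5.** *Every graph with maximum degree at most $K$ and at least $K^{70}$ edges is hard.*

*Proof.* By Proposition 4, assume that fewer than $K^{50}$ edges lie in triangles. The *type* of a vertex consists of its degree and its numbers of neighbors of larger and of smaller degree.

*Case 1: at least $2K^{50}$ edges join vertices of equal type.* We adapt Yannakakis' reduction from matchings to tours [22]. Choose $m$ far apart edges in no triangle whose endpoints all have the same type, with degree $\alpha$. Let $Y$ be the set of endpoints. List the other $\alpha-1$ neighbors of each $y\in Y$ so that the sequence of signs of $\deg-\alpha$ does not depend on $y$. These lists are disjoint.

Let $\mathcal H$ be obtained by permuting $Y$ and moving each list along with its vertex. Fix all entries between $Y$ and its complement, and apply (D2) at $\alpha$. Each $y$ then has exactly one neighbor in $Y$, so the face projects onto $\mathcal M_m$.

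In the other two cases we find classes $\mathcal A,\mathcal B$ and $m$ far apart edges $a_ib_i$ whose endpoints have no neighbor in their own class. By pigeonholing, the number of $\mathcal B$-neighbors of $a_i$ and the number of $\mathcal A$-neighbors of $b_i$ will not depend on $i$. After interchanging the classes if necessary, Lemma 2 then applies, provided every set $Y$ of endpoints is free.

*Case 2: Case 1 fails, but at least $K^{60}$ edges join vertices of equal degree.* Discard the at most $4K^{51}$ edges that meet an edge between equal types. From the remaining edges between equal degrees, choose $a_ib_i$ between two fixed types $\mathcal A,\mathcal B$ of a common degree $\alpha$.

Given $Y$, fix the entries outside $Y$ and apply (D1) with $\mathcal H$ the permutations of $Y$. Each pinned vertex keeps its pinned neighbors and its number of neighbors in $Y$, and the latter all have degree $\alpha$. So it keeps its type, and $Y$ is free.

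*Case 3: fewer than $K^{60}$ edges join vertices of equal degree.* Call an edge with end degrees $\alpha\ge\beta$ *good* if $\alpha\le\beta+1$, or if neither endpoint has a neighbor of degree $\beta+1$.

Given any edge, let $a$ be an endpoint of larger degree. Let $b$ have the largest degree among the neighbors of $a$ of degree at most $\deg a$. Either $ab$ is good, or $b$ has a neighbor of degree $\deg b+1$ and that edge is good. So at least $K^{67}$ edges are good. Discard those in triangles and those meeting an edge between equal degrees. Choose $a_ib_i$ among the rest with fixed degrees $\alpha>\beta$, and let $\mathcal A,\mathcal B$ be these two degree classes.

Given $Y$, fix the entries outside $Y$. Also forbid edges from $Y$ to pinned vertices that have no neighbor in $Y$. We apply Lemma 1 to $\sum_v\psi(\deg v)$, where $\psi\le0$ on the integers and $\psi(\alpha)=\psi(\beta)=0$. For positions we use the bound $0$.

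If $\alpha=\beta+1$, take $\psi(j)=-(j-\alpha)(j-\beta)$ and use tangents for pinned vertices. Otherwise take
$$\psi(j)=-(j-\beta)^2\ \text{ for } j\le\beta,\qquad \psi(j)=-(j-\alpha)^2\ \text{ for } j>\beta .$$
A pinned neighbor of $Y$ has original degree $d\ne\beta+1$ and just one original neighbor in $Y$. So its degree $j$ is always at least $d-1$. The tangent at $d$ to the relevant parabola, plus $(j-d)/2$, exceeds $\psi(j)$ at every integer $j\ge d-1$ other than $d$. All other pinned vertices have constant degree.

In both situations every pinned vertex keeps its degree on the resulting face, so $Y$ is free. ∎

**Proposition 6.** *Suppose that $n<2^L$, that $\Gamma$ has no subgraph of minimum degree at least $\delta$, and that its vertex cover number is at least $K^{100}$. Then $\Gamma$ is hard.*

*Proof.* Every vertex set $S$ spans at most $\delta|S|$ edges. By (D3) and Proposition 5, we may assume the following: any subgraph obtained by successive degree thresholds, if it has maximum degree at most $K$, has fewer than $K^{70}$ edges.

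A *window* is an interval of $4m+1$ integers. For $0\le i\le L$ put
$$h_i=20\delta+8\delta(4m+1)i\le\delta^2,\qquad H_i=\{\deg>h_i\}.$$
The graph $\Gamma-H_L$ has fewer than $K^{70}$ edges, so $|H_L|\ge K^{100}/2$. As $n<2^L$, some $i$ satisfies $|H_i|\le2|H_{i+1}|$. Then $H_i$ spans at most $2\delta|H_{i+1}|$ edges.

Split $(h_i,h_{i+1}]$ into $8\delta$ windows. For one of them, at most a quarter of $H_{i+1}$ has a neighbor whose degree lies in the window. Also, at most a quarter of $H_{i+1}$ has more than $16\delta$ neighbors in $H_i$. Call the remaining vertices of $H_{i+1}$ *candidates*. Discard the at most $2K^{70}\delta^2$ candidates adjacent to an endpoint of an edge of $\Gamma-H_L$.

Every candidate has at least two neighbors outside $H_i$, and these have degree at most $\delta^2$. We can therefore greedily choose $K^{98}$ disjoint paths $bab'$, where $a$ is a candidate and $b,b'\notin H_i$. All neighbors of $b$ lie in $H_L$.

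Let $h$ be the midpoint of the chosen window, and set $H=\{\deg>h\}$ and $\mathcal B=\{\deg\le h\}$. Write $\deg_H$ for the number of neighbors in $H$. For each path, at most $2\delta^2$ vertices of $H$ are adjacent to $a$ or $b$. So among $4\delta^2$ disjoint windows in $(16\delta,K]$, there is one that, for at least half of the paths, contains $\deg_H v$ for no such vertex $v$. Keep those paths. Let $h'$ be the midpoint of this second window, and set
$$\mathcal A=\{v\in H\mid\deg_Hv\le h'\}.$$

The centers of the paths lie in $\mathcal A$. This set spans fewer than $K^{70}$ edges, so we may discard paths whose center has a neighbor in $\mathcal A$. Pigeonhole on the number of $\mathcal A$-neighbors of $b$. Any $j$ paths span at most $3\delta j$ edges, so we can then choose $m$ paths with no edges between them.

Let $Y$ be a subset of their vertices $a$ and $b$. Fix the entries outside $Y$, and forbid edges from $Y$ to pinned vertices with no neighbor in $Y$. Only neighbors of $Y$ can change degree, and by at most $2m$. Their degrees avoid the first window, so pinned vertices keep their membership in $H$. The same argument for $\deg_H$ and the second window preserves membership in $\mathcal A$. Hence $Y$ is free, and Lemma 2 applies. ∎

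## 3 Random Valid Inequalities

In this section we find random inequalities that hold on the orbitope but that no small semidefinite description can certify.

### 3.1 A Sufficient Condition for Hardness

Let $G$ be a standard Gaussian vector of any dimension. Norms $\|\cdot\|_p$, inner products of functions, and densities refer to its law. Matrix values are measured in Frobenius norm. Write $f=\sum_jf_j$ for the Hermite decomposition and $f^{\le D}$ for its truncation. Let $T_tf=\sum_je^{-tj}f_j$ be the Ornstein–Uhlenbeck semigroup. For a large absolute constant $C$, set
$$\Lambda=L^{310},\qquad t=L^{-190},\qquad D=2\lceil (C\Lambda/t)^4\rceil\le L^{2001}.$$

The next lemma combines several existing ideas. Matrix entropy is used as in [18], and repeated removal of a structured part as in [16]. The conformal mapping step follows heat-smoothing arguments [10, 19]. Noise operators also enter the recent bounds of [15, 23].

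**Lemma 7.** *Let $r\le e^\Lambda$, and let $P(G)$ be a measurable $r\times r$ matrix function with $P\succeq0$ and $\operatorname{tr}P\le1$. There is a matrix polynomial $S$ of degree at most $D$, positive semidefinite everywhere, with $\|T_tP-S\|_2\le e^{-9\Lambda}$.*

*Proof.* Define the mass $\mu(P)=\mathbb E\operatorname{tr}P$ and the entropy $H(P)=\mathbb E\operatorname{tr}(P\log P)$. By Jensen's inequality, $-\mu\log(r/\mu)\le H\le0$. For $R=P^{1/2}$ and $u>0$, write
$$T_uP=(T_uR)^2+P'.$$
The remainder $P'$ is a conditional variance, so $P'\succeq0$ and $\operatorname{tr}P'\le1$. If $G,G'$ are $e^{-u}$-correlated, then
$$\mu(P')=\mathbb E\|R(G')-T_uR(G)\|_F^2\le\mathbb E\|P(G')^{1/2}-(T_uP(G))^{1/2}\|_F^2\le H(P)-H(T_uP).$$
The first inequality holds because conditional expectation minimizes squared error. The second follows by averaging
$$\|A^{1/2}-B^{1/2}\|_F^2\le\operatorname{tr}(A\log A-A\log B-A+B).$$
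Expanding in eigenbases of $A$ and $B$ reduces this to its scalar case, which is $\log x\ge1-1/x$.

Put $k=42\Lambda$ and $u=t/k^2$. If $\mu\ge e^{-20\Lambda}$, the entropy can fall by at most $21\Lambda\mu$. So one of $k$ successive applications of $T_u$ lowers it by at most $\mu/2$. Splitting at that step writes $T_{ku}P$ as $T_v[(T_uR)^2]$, for some $v\ge0$ and some symmetric $R$, plus a remainder of at most half the mass. Repeat on the remainder, at most $k$ times. We obtain
$$T_tP=\sum_{i\le k}T_{v_i}\big[(T_uR_i)^2\big]+P'',\qquad\|R_i\|_F\le1,\qquad \|P''\|_2\le\mu(P'')^{1/2}\le e^{-10\Lambda}.$$

It remains to approximate $T_uR_i$ in $L^4$. By Epperson's theorem [9], the map $f\mapsto\sum_jz^jf_j$ is a contraction on $L^4$ when $\big|\arg\frac{1+z}{1-z}\big|<\pi/3$. Parametrize this region by the unit disc through
$$\frac{1+z}{1-z}=\Big(\frac{1+\zeta}{1-\zeta}\Big)^{2/3}.$$
For real $f$ with $|f|\le1$, write $\sum_jz^jf_j=\sum_j\zeta^jg_j$. Since $z=0$ at $\zeta=0$, each $g_j$ is a real polynomial of degree at most $j$. Cauchy's formula gives $\|g_j\|_4\le1$. The point $z=e^{-u}$ corresponds to $0<\zeta\le1-(u/3)^{3/2}$. So truncation at degree $D/2$ approximates $T_uf$ in $L^4$ within $\zeta^{D/2}/(1-\zeta)\le e^{-13\Lambda}$.

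Apply this to each entry of $R_i$, obtaining a symmetric polynomial $\widetilde R_i$. Take $S=\sum_iT_{v_i}[\widetilde R_i^2]$. The semigroup preserves degree and positivity, and Hölder's inequality gives the error bound. ∎

We test a description against a truncated planted density, in the manner of pseudo-calibration [3].

**Proposition 8.** *Let $\mathcal X$ be a finite subset of a Euclidean space, with at least two points. Let $\ell_G(X)=\langle w(G),(1,X)\rangle$, where $w$ is a polynomial map of degree at most $D$ and $\|w\|_4\max_{X\in\mathcal X}|(1,X)|\le e^\Lambda$. Let $(X,f)$ be a random pair consisting of a point of $\mathcal X$ and a square-integrable density, and let $(X',f')$ be an independent copy. Suppose that:*

1. *$\ell_G\ge0$ on all of $\mathcal X$, except with probability $e^{-20\Lambda}$;*
2. *$\mathbb E\langle\ell_{(\cdot)}(X),T_tf\rangle\le-1$;*
3. *$\mathbb E|\langle f^{\le D},f'^{\le D}\rangle|\le e^{2\Lambda}$.*

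*Then $\operatorname{sxc}(\operatorname{conv}\mathcal X)>e^\Lambda$.*

*Proof.* Suppose there is a description of size $r\le e^\Lambda$. Let $\mathcal G$ be the event that $0\le\ell_G\le e^{6\Lambda}$ on $\mathcal X$. By Markov's inequality, its complement has probability at most $2e^{-20\Lambda}$.

The factorization theorem [11, 13] gives positive semidefinite $r\times r$ matrices with
$$\mathbf 1_{\mathcal G}\,\ell_G(X)=\operatorname{tr}\big(P(G)Q(X)\big).$$
We may take $P$ measurable, by expressing $\ell_G$ as the nonnegative combination of facet inequalities whose coefficient vector has least norm.

We rescale the factors, as is done in [4]. Restrict to the joint range of the $Q(X)$. Choose a convex combination of them with maximal determinant, and change basis to make it the identity. First-order optimality gives $\operatorname{tr}Q(X)\le r$, and averaging gives $\operatorname{tr}P(G)\le e^{6\Lambda}$.

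Expanding the square in condition 3 shows that $\|\mathbb E[f^{\le D}v(X)]\|_2\le e^\Lambda\max|v|$ for any vector-valued $v$. In particular $\Psi=\mathbb E[f^{\le D}Q(X)]$ has $\|\Psi\|_2\le e^{2\Lambda}$.

Lemma 7 gives $S\succeq0$ of degree at most $D$ with $\|T_tP-S\|_2\le e^{-3\Lambda}$. Since $f\ge0$, we have $\langle S,\Psi\rangle=\mathbb E\langle\operatorname{tr}(SQ(X)),f\rangle\ge0$. Therefore
$$\mathbb E\langle\mathbf 1_{\mathcal G}\ell_{(\cdot)}(X),T_tf^{\le D}\rangle=\langle T_tP,\Psi\rangle\ge-e^{-\Lambda}.$$
By Hölder's inequality, removing $\mathbf 1_{\mathcal G}$ changes the left side by at most $(2e^{-20\Lambda})^{1/4}e^{2\Lambda}$. The truncation can then be removed, because $\deg w\le D$. This contradicts condition 2. ∎

### 3.2 Planting a Matrix with Small Overlaps

For the rest of this section assume $n<2^{L-1}$. For $s_0\le s\le n/2$, let $\mathcal X_s$ be the set of blocks of copies with rows $1,\dots,s$ and columns $s+1,\dots,2s$. Its convex hull is a projection of $\mathcal P(\Gamma)$, and $|\mathcal X_s|\le e^{2sL}$.

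A *shuffle* of an $s\times s$ matrix applies independent uniform permutations to its rows and columns. Shuffles preserve $\mathcal X_s$. Write $X^\circ=(I-J/s)X(I-J/s)$.

We use the following inequality of Goldstein and Işlak [12]. If $|a_{ij}|\le b$, the permutation $\pi$ is uniform, and $Z=\sum_{i\le s}a_{i\pi(i)}$, then
$$\mathbb P(|Z-\mathbb EZ|\ge y)\le2\exp\Big(-\frac{y^2}{2\operatorname{Var}Z+Cby}\Big),\qquad\operatorname{Var}Z\le\frac{\sum_{ij}a_{ij}^2}{s-1}.\tag{1}$$
Call an event *negligible* if it has probability at most $C\exp(-L^{3000})$. A quantity of size $s^{O(D)}$ contributes at most $1$ to an expectation on such an event.

**Lemma 9.** *Let $B\in\mathcal X_s$ have at most $b$ ones, where $1\le b\le s^2$. Let $W$ be an $s\times s$ matrix with entries in $[-s,s]$, and let $\kappa\ge1$. Suppose that*
$$\langle W^\circ,B\rangle\ge50\sqrt{\kappa sLb}.$$
*Suppose also that, outside a negligible event, a shuffle $W'$ of $W$ satisfies $\|W\circ W'\|\le\kappa$ and $\|W\circ W'\|_F\le\kappa L^{151}$. Then $\Gamma$ is hard.*

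*Proof.* We apply Proposition 8 with an $s\times s$ Gaussian matrix $G$ and
$$\ell_G(X)=\sqrt{6sL}\,\frac{\langle J,X\rangle+b}{2\sqrt b}-\langle G,X\rangle.$$
The fraction is at least $\|X\|_F$ on $\mathcal X_s$. So a union bound gives condition 1, with failure probability $e^{-sL}$.

Let $E$ have the $\lfloor s/2\rfloor$ columns $(e_{2i-1}-e_{2i})/\sqrt2$. Apply the same shuffle to $B$ and $W$, obtaining $X$ and $\widetilde W$. Put $Y=E^T\widetilde WE/\sqrt{8\kappa}$. Let $f$ be the density of the Gaussian with mean $EYE^T$ and identity covariance. Under $T_tf$,
$$\mathbb E\langle G,X\rangle=\frac{e^{-t}}{\sqrt{8\kappa}}\Big(\frac{\lfloor s/2\rfloor}{s-1}\Big)^2\langle W^\circ,B\rangle\ge4\sqrt{sLb}.$$
This gives condition 2.

For two independent samples, $\langle f^{\le D},f'^{\le D}\rangle=\sum_{j\le D}\langle Y,Y'\rangle^j/j!$, which is always at most $s^{O(D)}$ in absolute value. The matrix $M=Y\circ Y'$ is $1/(32\kappa)$ times a signed sum of sixteen matrices. Each is distributed as a submatrix of a permuted $W\circ W'$. So, outside a negligible event, $\|M\|\le1/2$ and $\|M\|_F\le L^{151}$.

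Swapping labels within the pairs $\{2i-1,2i\}$ shows that the law of $M$ is unchanged by independent signs on its rows and columns. For uniform sign vectors $x,y$ and $\|M\|\le1/2$, comparison with Gaussian vectors gives
$$\mathbb E\,e^{|x^TMy|}\le2\det(I-M^TM)^{-1/2}\le2e^{\|M\|_F^2}.$$
Condition 3 follows. ∎

The *density* of a vertex set is the fraction of its pairs that are edges. Put $\rho=L^{-9}$.

**Proposition 10.** *Suppose every set of at least $2s_0$ vertices has density at most $\rho$, and $\Gamma$ has a subgraph of minimum degree at least $\delta$. Then $\Gamma$ is hard.*

*Proof.* We first extract a nearly regular block. A maximum cut of the subgraph gives two disjoint sets in which every vertex has at least $\delta/2$ neighbors across. Sort each side into at most $L$ dyadic classes by its degree across in $\Gamma$.

Consider opposite classes $V_1,V_2$ with degrees in $[\Delta_1,2\Delta_1)$ and $[\Delta_2,2\Delta_2)$. Pairs of classes joined by fewer than $\max_j|V_j|\Delta_j/(4L)$ edges account for at most half of the crossing edges. Fix a pair joined by at least this many, and assume $s=|V_1|\le|V_2|$.

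Sample $s$ vertices of $V_2$. Each vertex of $V_1$ has expected degree at most $2\Delta_1s/|V_2|\le16L\Delta_2$ into the sample. By Chernoff's bound, all degrees are at most $\Delta=32L\Delta_2\ge\delta$, except with probability $ne^{-\Delta_2}$. The number of edges is at most $2s\Delta_2$ and has mean at least $s\Delta_2/(4L)$. So it is at least $s\Delta_2/(8L)$ with probability at least $1/(16L)$.

We obtain a block $B$ with row and column sums at most $\Delta$ and with $b\ge s\Delta/L^3$ ones. Hence $s\ge\Delta/L^3\ge s_0$. The density assumption gives $b\le2\rho s^2$, so $\Delta\le2s/L^6$.

Apply Lemma 9 with $W=B$ and $\kappa=\Delta/L^5$. First,
$$\langle B^\circ,B\rangle\ge b-2b\Delta/s\ge b/2\ge50\sqrt{\kappa sLb}.$$
Given the row permutation, each row sum of $B\circ B'$ has mean at most $\Delta^2/s\le\kappa/2$ and variance at most $\kappa$. By (1), it exceeds $\kappa$ with probability at most $2e^{-c\kappa}$. The same holds for columns, so $\|B\circ B'\|\le\kappa$ outside a negligible event.

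Given the column permutation, $\langle B,B'\rangle$ is a sum as in (1) with terms in $[0,\Delta]$. Its mean is at most $\Delta^2$ and its variance is at most $2\Delta^3$. Thus $\|B\circ B'\|_F^2\le2\Delta^2$, except with probability $2e^{-c\Delta}$. ∎

### 3.3 Graphs with a Set of Intermediate Density

Lemma 9 does not cover blocks of approximately low rank, such as those of a padded clique. For these we use a majorization inequality of the kind that defines the Schur-Horn orbitope. Integrality lets us strengthen it, and a planted eigenspace shows that a small description cannot certify the stronger form. The planting is the negatively spiked Wishart model used by Bandeira, Kunisky and Wein [2].

**Proposition 11.** *If some set of $2s_0$ vertices has density in $[\rho,1-\rho]$, then $\Gamma$ is hard.*

*Proof.* Let $s=s_0$.

*Step 1: a nontrivial block.* Take eight distinct vertices forming two edges and two non-edges. We claim that four of them have a nonzero mixed difference $A_{ab}-A_{a'b}-A_{ab'}+A_{a'b'}$, where $A=A_\Gamma$.

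Otherwise, the three pairings of any four vertices would have equal sums. The first four vertices would then form a clique and the last four an independent set. Any two disjoint pairs between these sets would have entries summing to $1$. This is impossible for three disjoint pairs.

Eight random vertices of the given set have this form with probability at least $c\rho^2$. Also, $\|X^\circ\|_F^2$ is $s^2/4$ times the mean squared mixed difference of $X$. Splitting the set at random into rows and columns therefore gives some $X\in\mathcal X_s$ with
$$\|X^\circ\|_F\ge s/L^{10}.\tag{2}$$

Put $\theta=L^{-50}$. For each $X\in\mathcal X_s$ write $X^\circ=X^{\rm h}+X^{\rm t}$. The head $X^{\rm h}=U\Sigma V^T$ contains the singular values above $\theta s$, and $X^{\rm t}$ is the tail. The head has rank $d\le\theta^{-2}$. Rows and columns of $X^\circ$ have norm at most $\sqrt s$, so rows of $U$ and $V$ have norm at most $1/(\theta\sqrt s)$. It follows that the entries of $X^{\rm t}$ are at most $3/\theta$ in absolute value.

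*Step 2: a large tail.* Suppose $W=X^{\rm t}$ has $\|W\|_F>s/L^{12}$ for some $X$. We apply Lemma 9 with $B=X$, $b=s^2$ and $\kappa=2\theta s$. The first hypothesis holds because $\langle W^\circ,X\rangle=\|W\|_F^2$. The Frobenius bound follows from the bound on the entries.

For the operator norm, let $Z$ be the sum of the fourth powers of the singular values of $W\circ W'$. The corresponding sum for $W$ is at most $\theta^2s^4$. Expand $Z$ over two rows and two columns, and separate the terms with a repeated index. This gives
$$\mathbb EZ\le\theta^4s^4+O(s^3\theta^{-8}).$$
A transposition changes $Z$ by $O(s^3\theta^{-8})$. By the bounded differences inequality for permutations [17], $Z\le\kappa^4$ except with probability $\exp(-c\theta^{24}s)$. So Lemma 9 applies.

We may now assume that $\|X^{\rm t}\|_F\le s/L^{12}$ for all $X\in\mathcal X_s$. Let $N=\max_X\|X^{\rm h}\|_*$. By (2),
$$s/(2L^{10})\le N\le sL^{50}.$$

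*Step 3: the inequality.* Let $G$ be a $2s\times2s$ Gaussian matrix, let $p=2L^{127}$, and put
$$F=\Big(I-\frac{G^TG}{18s}\Big)^p,\qquad \mathsf Z(X)=\begin{pmatrix}0&X\\X^T&0\end{pmatrix},\qquad\ell_G(X)=N-\frac s{L^{12}}-\langle F,\mathsf Z(X^\circ)\rangle.$$

For $a\ge b$, the singular values of an $a\times b$ Gaussian matrix lie within $\sqrt b+y$ of $\sqrt a$, except with probability $2e^{-y^2/2}$ [8]. Apply this to $G$ and to its restriction to a subspace of dimension $\lfloor2s(1-\epsilon)\rfloor$, where $\epsilon=L^{-63}$. Outside a negligible event, $G^TG/(18s)$ has norm at most $1$ and has at most $2\epsilon s+1$ eigenvalues below $\epsilon^2/144$. Then
$$0\preceq F\preceq I,\qquad\operatorname{tr}F\le5\epsilon s.\tag{3}$$
The same tail bound gives $\mathbb E\|F\|^4=O(1)$. So $\ell$ meets the degree and norm requirements of Proposition 8.

To prove condition 1, condition on a spectrum satisfying (3). The eigenbasis of $F$ is Haar distributed. A $1$-Lipschitz function on $SO(2s)$ exceeds its mean by $y$ with probability at most $e^{-csy^2}$ [17]. As $\mathsf Z$ is traceless, a union bound shows that, except with probability $e^{-s}$,
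$$\langle F,\mathsf Z(W)\rangle\le C\sqrt L\,\|W\|_F\quad\text{for }W\in\{X^\circ,X^{\rm t}\}\text{ and all }X\in\mathcal X_s.\tag{4}$$
This already gives $\ell_G(X)\ge0$ when $\|X^\circ\|_F\le s/L^{11}$.

For the other blocks, let $\mathcal E\subset\mathbb R^s$ be the projection onto the first $s$ coordinates of the span of the top $\lfloor s/2\rfloor$ eigenvectors of $F$. It is a uniformly random subspace. A fixed unit vector has squared distance at most $c_0$ from $\mathcal E$ with probability at most $(Cc_0)^{s/4}$. So for a small constant $c_0$, except with probability $e^{-s}$,
$$\operatorname{dist}(v,\mathcal E)^2\ge c_0|v|^2\quad\text{for all }v\in(I-J/s)\{0,\pm1\}^s.$$
The matrix $X^\circ X^{\circ T}$ is a nonnegative combination of matrices $vv^T$ of this form, arising from differences of columns. Hence the component of $X^\circ$ with columns orthogonal to $\mathcal E$ has Frobenius norm at least $\sqrt{c_0}\|X^\circ\|_F$. When $\|X^\circ\|_F>s/L^{11}$, the same holds for $X^{\rm h}$ with half the bound.

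Let $(\sigma_j,u_j,v_j)$ be the singular triples of $X^{\rm h}$, and let $\varphi_j=(u_j,v_j)/\sqrt2$. By (3), at most $\lfloor s/2\rfloor$ eigenvalues of $F$ exceed $1/2$. Therefore
$$\langle F,\mathsf Z(X^{\rm h})\rangle\le\sum_j\sigma_j\varphi_j^TF\varphi_j\le N-\frac14\sum_j\sigma_j\operatorname{dist}(u_j,\mathcal E)^2\le N-\frac{c_0}{16}\|X^\circ\|_F.$$
The last step uses $\sigma_j\ge\sigma_j^2/\|X^\circ\|_F$. By (4), the tail adds at most $C\sqrt L\,s/L^{12}$. So $\ell_G(X)\ge0$, which proves condition 1.

*Step 4: the planted value.* Let $X$ be a shuffle of a block attaining $N$, and let $\Phi$ have its vectors $\varphi_j$ as columns. Let $f$ be the density under which the rows of $G$ are independent centered Gaussians with covariance $I-\beta\Phi\Phi^T$, where $\beta=1-3t$. Passing to $T_tf$ replaces $\beta$ by $e^{-2t}\beta\ge1-5t$.

By rotational invariance, the mean of $F$ under $T_tf$ has the form $aI+b\Phi\Phi^T$. The proof of (3) still applies, since $G$ is a standard Gaussian matrix times a contraction and is standard on the orthogonal complement of $\Phi$. So $a=O(\epsilon)$. As $p$ is even, $(1-x)^p\ge1-px$ for all real $x$. This gives $a+b\ge1-pt=1-2\epsilon$.

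The mean of $\langle F,\mathsf Z(X^\circ)\rangle$ is therefore $bN\ge N-O(s/L^{13})$. This proves condition 2.

*Step 5: the overlap.* Gaussian integration gives
$$\langle f,f'\rangle=\det(I-\beta^2MM^T)^{-s},\qquad M=\Phi^T\Phi'=(M_1+M_2)/2.$$
Here $M_1=U^T\Pi_1U$ and $M_2=V^T\Pi_2V$, for independent uniform permutation matrices $\Pi_1,\Pi_2$. Hermite degree $2j$ contributes the term in $\beta^{2j}$. These terms are nonnegative and are dominated by the corresponding terms of $(1-\beta^2\|M\|_F^2)^{-s}$. In particular the truncated inner product is always at most $s^{O(D)}$.

If $\|\Theta\|_F=1$, then $\langle\Theta,M_i\rangle$ is a centered sum as in (1). Its variance is at most $1/(s-1)$, and its terms are bounded by $1/(\theta^2s)$. Taking a $t$-net of such $\Theta$ gives
$$\mathbb P(\sqrt s\,\|M_i\|_F\ge y)\le3(3/t)^{d^2}e^{-(1-t)^2y^2/2}\qquad(0\le y\le s^{1/10}).$$
The event that either $\sqrt s\,\|M_i\|_F$ exceeds $s^{1/10}$ is thus negligible. Outside it, the inner product is at most
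$$2\exp\big(\beta^2s(\|M_1\|_F^2+\|M_2\|_F^2)/2\big).$$
Since $(1-t)^2-\beta^2\ge t$, integrating the tail bound shows that its expectation on this event is at most $C(3/t)^{2d^2+2}\le\exp(L^{201})$. This proves condition 3. ∎

## 4 Classification of Graph Orbitopes

### 4.1 Main Result

**Theorem 1.** *There is an absolute constant $c>0$ such that every simple graph $\Gamma$ on $n\ge2$ vertices, with $\tau=\tau(\Gamma)$, satisfies*
$$c\exp(\tau^c)\le\operatorname{sxc}(\mathcal P(\Gamma))\le\operatorname{xc}(\mathcal P(\Gamma))\le n^{\tau+3}.$$

*Proof.* Complementation preserves $\tau$ and changes the orbitope by an affine isomorphism.

For the upper bound, assume that $\Gamma$ has a vertex cover of size $\tau$. Once the labels of the cover are chosen, the adjacency matrix is an affine function of the permutation matrix that places the other vertices. So $\mathcal P(\Gamma)$ is the convex hull of at most $n^\tau$ affine images of a Birkhoff polytope. Balas' formulation for the convex hull of a union [1] has size at most $n^\tau(n^2+1)$.

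For the lower bound, we may assume that $\tau$ is large. Set $L=\lfloor\tau^{1/(7\cdot10^6)}\rfloor$, so that $\tau\ge K^{100}$. It suffices to prove $\operatorname{sxc}\ge2^{L/2-1}$.

Differences of copies span a nonzero representation of the symmetric group, inside the space of edge weights, with no trivial component. The nontrivial irreducible components of that space have dimensions $n-1$ and $n(n-3)/2$. So $\operatorname{sxc}^2\ge\dim\mathcal P(\Gamma)\ge n-1$. This settles the case $n\ge2^{L-1}$.

Let $n<2^{L-1}$. If some set of $2s_0$ vertices has density in $[\rho,1-\rho]$, apply Proposition 11. Otherwise, since exchanging one vertex changes the density by at most $1/s_0$, these densities are either all below $\rho$ or all above $1-\rho$. After complementing, assume the former. By averaging, all larger sets also have density below $\rho$.

If $\Gamma$ has a subgraph of minimum degree at least $\delta$, apply Proposition 10. If it has none, apply Proposition 6. In every case $\Gamma$ is hard. ∎

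### 4.2 Specializations of Theorem 1

**Corollary 12.** *For any family of graphs, the following are equivalent: the orbitopes have linear descriptions of size $\exp((\log n)^{O(1)})$; they have semidefinite descriptions of that size; and $\tau\le(\log n)^{O(1)}$.*

This is immediate from the two bounds. The next statement covers the strongly regular graphs studied in [5].

**Corollary 13.** *If $\Gamma$ is regular and is neither empty nor complete, then $\operatorname{sxc}(\mathcal P(\Gamma))\ge c\exp((n/2)^c)$.*

*Proof.* Counting edges shows that every vertex cover of $\Gamma$ or of its complement has at least $n/2$ vertices. ∎

We turn to the polytope that the Schur-Horn relaxation approximates.

**Corollary 14.** *Let $\Gamma$ have $k$ vertices and vertex cover number $\nu$. Let $n\ge2k$ and $\gamma\in\mathbb R$. Pad $A_\Gamma-\gamma I_k$ with zeros to order $n$, and let $P$ be the convex hull of its conjugates by permutation matrices. Then $c\exp(\nu^c)\le\operatorname{sxc}(P)\le n^{\nu+3}$.*

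*Proof.* Deleting the diagonal projects $P$ onto the orbitope of the padded graph, which has $\tau=\nu$. The proof of the upper bound is unchanged. ∎

For classes closed under induced subgraphs, there is a gap above polynomial size.

**Corollary 15.** *Consider a class of graphs closed under induced subgraphs. If $\tau$ is bounded on the class, its orbitopes have linear descriptions of polynomial size. Otherwise it contains arbitrarily large graphs with $\operatorname{sxc}(\mathcal P(\Gamma))\ge c\exp((n/4)^c)$.*

*Proof.* The first claim is the upper bound of Theorem 1. For the second, a graph with $\tau\ge2j$ has $j$ disjoint edges and $j$ disjoint non-edges. Their endpoints induce a graph on at most $4j$ vertices with $\tau\ge j$. ∎

## 5 Discussion

A single combinatorial parameter decides whether a graph orbitope has an exact description of quasi-polynomial size. Three questions remain.

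**The exponent.** Is $\operatorname{sxc}(\mathcal P(\Gamma))\ge2^{\Omega(\tau)}$ for every graph? This would determine the logarithm of the extension complexity within a factor $O(\log n)$. Our argument loses polynomial factors both in selecting far apart edges and in Lemma 7.

**Polynomial size.** Bounded $\tau$ is sufficient for polynomial size, and polylogarithmic $\tau$ is necessary. The examples of [14] lie between these conditions, so an exact criterion for arbitrary families needs a finer parameter.

**Approximate descriptions.** Theorem 1 does not say how close a tractable relaxation can come to the orbitope, or how large its normal cones can be. A quantitative version valid for every graph would show how much any semidefinite relaxation can gain over the Schur-Horn orbitope.
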